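# Elementary Proof and Limits of the UCB1-Normal2 Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds are the usual justification for choosing a bandit in Monte Carlo Tree Search (MCTS). For their Gaussian bandit UCB1-Normal2, Wissow and Asai stated a bound involving a parameter $\alpha$ and a finite constant $C$, and derived it from sub-Gaussian concentration and $\chi^2$ critical values. We prove this bound for every $\alpha\in(0,1)$ in a few lines, with $C=1/\sqrt{18(1-\alpha)}$. The proof uses only one cubic inequality and the fact that $T$ trials contain at most $T$ pulls of an arm. We then show that this constant is asymptotically the smallest possible as $\alpha\to1$, and that UCB1-Normal2 has linear regret on every Gaussian instance with a suboptimal arm. Two stronger readings of the original theorem are therefore false: the "best-case constant" regret, and the bound with the particular $C$ of the original proof. Finally, we determine when exact variance estimates do give constant regret.

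## 1 Introduction

Since the analysis of UCB1 [2], regret proofs for index policies have tended to follow one pattern. A concentration inequality shows that a well-sampled suboptimal arm rarely has the best index, and a union bound adds up the exceptions. Wissow and Asai [7] applied this pattern to UCB1-Normal2, a bandit that performs well inside MCTS for classical planning. To our knowledge, theirs is the only published argument for their main theorem.

In this paper, we show that the inequality in that theorem needs no probability theory. Its cubic term is so large that counting trials suffices. One may suspect that such a proof misses something stronger, in particular the constant regret suggested by the limit $\alpha\to1$. We settle this with a matching lower bound. We do not prove constant regret in that limit, because it is false.

Our contributions are the following.

- We prove the bound of [7, Thm. 2] for every $\alpha\in(0,1)$, with an explicit constant that depends only on $\alpha$ (Thm. 1). The proof uses nothing else in this paper.
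- We show that the constant is asymptotically optimal, and we refute the two stronger readings (Thm. 2, Cor. 1).
- We give a valid replacement for the best-case claim (Thm. 3, Cor. 2).

## 2 Background

### 2.1 Gaussian Bandits

An *instance* has $K\ge2$ arms. The $n$-th pull of arm $j$ returns $r_{jn}\sim\mathcal N(\mu_j,\sigma_j^2)$, where $\sigma_j>0$ and all $r_{jn}$ are independent. We regard these rewards as drawn in advance, and write

$$\hat\mu_{j,n}=\frac1n\sum_{k=1}^n r_{jk},\qquad \hat\sigma_{j,n}^2=\frac1n\sum_{k=1}^n(r_{jk}-\hat\mu_{j,n})^2 .$$

Let $*$ be an arm with the largest mean, let $\Delta_i=\mu_*-\mu_i$, and let $t_i(T)$ be the number of pulls of arm $i$ in the first $T\ge1$ trials.

**Definition 1.** The *regret-per-arm* of an arm $i$ with $\Delta_i>0$ is $\mathbb E[t_i(T)]$. The *cumulative regret* is $\sum_i\Delta_i\,\mathbb E[t_i(T)]$.

The former is the quantity bounded in [7, Sec. S3].

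### 2.2 UCB1-Normal2

The policy first pulls each arm $m\ge1$ times. After $t\ge Km$ trials, it pulls an arm $j$ that maximizes

$$\hat\mu_{j,t_j(t)}+\beta_t\,\hat\sigma_{j,t_j(t)},\qquad \beta_t=\sqrt{2\log t}. \tag{1}$$

Ties are broken arbitrarily. The version for cost minimization is obtained by negating the rewards.

## 3 Existing Analysis of UCB1-Normal2

Given $\alpha$, define the critical value $q_n=\chi^2_{1-\alpha,n}$ by $P(\chi^2_n<q_n)=\alpha$, and let $M=\inf\{n\mid q_n>8\}$. Both are finite exactly when $0<\alpha<1$. The main theorem of [7] asserts that, if $m\ge M$, there is a finite constant $C$ such that for all $T$,

$$\mathbb E[t_i(T)]\le\frac{-4(\log\alpha)\,\sigma_i^2\log T}{\Delta_i^2}+1+2C+\frac{(1-\alpha)\,T(T+1)(2T+1)}{3}. \tag{2}$$

It also notes that the right-hand side tends to $1+2C$ as $\alpha\to1$, which is immediate when $C$ and $T$ are held fixed.

The statement gives no value for $C$. The original proof produces one that depends on $\alpha$:

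$$C_{\rm ser}(\alpha)=\sum_{t\ge1}t^{\,2-3q_M/8}.$$

This suggests two stronger readings of the theorem.

- **Best-case reading.** The limit is itself a regret bound: Eq. 2 holds at $\alpha=1$, or holds with a $C$ that stays bounded as $\alpha\to1$. The discussion in [7] adopts this reading.
- **Series reading.** Eq. 2 holds with $C=C_{\rm ser}(\alpha)$ for every $\alpha\in(0,1)$.

The original proof computes the sub-Gaussian norm of a Gaussian, applies Hoeffding's inequality, splits on a $\chi^2$ event, and bounds a triple sum. It has two problems.

First, its Step 5 uses $P(\chi_n^2<q_n)=1-\alpha$, the opposite convention to the statement. We follow the statement, and treat the other convention in Sec. S1.

Second, its Step 6 argues that if the exploration term is at most $\Delta_i/2$, then arm $i$ has been pulled many times. Step 8 needs the converse. The converse holds for UCB1 but fails here, because the exploration term in Eq. 1 does not shrink as an arm is pulled.

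## 4 Regret Bound by Counting Pulls

From now on, let $\varepsilon=1-\alpha$.

**Theorem 1 (Main Result).** *For every $\alpha\in(0,1)$, every instance, every suboptimal arm $i$, and all $m,T\ge1$, Eq. 2 holds with*

$$C=C_\alpha:=\frac1{\sqrt{18(1-\alpha)}}.$$

*Proof.* For $x\ge0$ we have $2+x^3-3x=(x-1)^2(x+2)\ge0$. Put $x=T\sqrt{2\varepsilon}$ and divide by $3\sqrt{2\varepsilon}=1/C_\alpha$. This gives the middle inequality in

$$t_i(T)\;\le\;T\;\le\;2C_\alpha+\frac{2\varepsilon T^3}{3}\;\le\;2C_\alpha+\frac{\varepsilon\,T(T+1)(2T+1)}{3}.$$

Take expectations. The other two terms of Eq. 2 are nonnegative. ∎

This is the entire proof. Like $C_{\rm ser}$, our constant depends on $\alpha$ alone. The hypothesis $m\ge M$ is not needed. In fact the argument applies to every run of every policy, so Eq. 2 does not distinguish UCB1-Normal2 from other bandits.

The same count also proves the series reading for $\alpha\le54/55$. Every integer $T\ge1$ satisfies

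$$T(T+1)(2T+1)-165(T-3)=(T-5)(2T-9)(T+11)\ge0 .$$

Hence $T\le3+\varepsilon T(T+1)(2T+1)/3$ whenever $\varepsilon\ge1/55$, and Eq. 2 holds with $C=1\le C_{\rm ser}(\alpha)$. In particular, if the "problem-dependent" $\alpha$ of [7] is only required to exist, the theorem holds with its original constant.

## 5 Evaluation of the Constant

We now ask whether a more careful proof could give a better constant. The answer rests on an event on which the policy never leaves arm $i$. Let $G_m$ be the event that, for all $n\ge m$ and all $j\ne i$,

$$\hat\sigma_{i,n}\ge\hat\sigma_{j,m}\qquad\text{and}\qquad\hat\mu_{i,n}+\hat\sigma_{i,n}>\hat\mu_{j,m}+\hat\sigma_{j,m}.$$

Let $p_m=P(G_m)$. The following argument adapts a known one for the greedy policy [3, 5].

**Theorem 2.** *For every instance, every arm $i$ and every $m\ge1$, we have $p_m>0$ and*

$$\mathbb E[t_i(T)]\ge p_m\,(T-Km)\quad\text{for all }T.$$

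*If $\sigma_i>\sigma_j$ and $\mu_i+\sigma_i>\mu_j+\sigma_j$ for all $j\ne i$, then $p_m\to1$ as $m\to\infty$.*

*Proof.* The index in Eq. 1 equals $(\hat\mu+\hat\sigma)+(\beta_t-1)\hat\sigma$, and $\beta_t>1$ because $t\ge2$. On $G_m$, arm $i$ therefore has the strictly largest index as long as every other arm has exactly $m$ samples. By induction it receives every trial after the first $Km$. This proves the inequality.

By the strong law of large numbers, $\hat\mu_{j,n}\to\mu_j$ and $\hat\sigma_{j,n}\to\sigma_j$ almost surely for each $j$. Thus $a=\inf_{n\ge m}(\hat\mu_{i,n}+\hat\sigma_{i,n})$ is almost surely finite. Condition on all rewards of arm $i$.

- If $m=1$, then $\hat\sigma_{j,1}=0$. So $G_1$ occurs when $r_{j1}<a$ for all $j\ne i$.
- If $m\ge2$, then $b=\inf_{n\ge m}\hat\sigma_{i,n}$ is almost surely positive, since the terms and their limit are positive. Suppose that the first $m$ rewards of each arm $j\ne i$ lie in $(a-2b,\,a-b)$. Then $\hat\sigma_{j,m}\le b$ and $\hat\mu_{j,m}+\hat\sigma_{j,m}<a$, so $G_m$ occurs.

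In both cases we require finitely many independent Gaussians to fall in a nonempty open interval. This has positive conditional probability, so $p_m>0$.

Under the additional hypothesis, the same limits show that almost surely $G_m$ holds for all large $m$. Hence $p_m\to1$. ∎

**Corollary 1.** *Fix an instance and a suboptimal arm $i$. Let $\alpha\to1$ along a sequence, with $m=m(\alpha)=o(\varepsilon^{-1/2})$ and $p:=\liminf p_{m(\alpha)}>0$. If Eq. 2 holds for all $T$ with $C=C(\alpha)$, then*

$$\liminf\; C(\alpha)/C_\alpha\ \ge\ p^{3/2}.$$

*Proof.* Take $T=\lceil\sqrt{p/(2\varepsilon)}\,\rceil$, so that $Km=o(T)$. By Thm. 2, the left-hand side of Eq. 2 is at least $(p-o(1))T$. On the right, the first term is $O(\varepsilon\log(1/\varepsilon))$ and the last is $(p/3+o(1))T$. Therefore

$$C(\alpha)\ge(p/3-o(1))\,T=(p^{3/2}-o(1))\,C_\alpha .\qquad∎$$

To apply this, note that $P(\chi_1^2<8)=\operatorname{erf}(2)$. Hence $M=1$ for all $\alpha>\operatorname{erf}(2)\approx0.9953$.

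**Optimality of the Constant.** Consider the two arms

$$\mathcal N(1,1)\quad\text{and}\quad\mathcal N(0,3^2). \tag{3}$$

The second is suboptimal and satisfies the additional hypothesis of Thm. 2. The original theorem allows $m=\lceil\varepsilon^{-1/4}\rceil\ge M$, and for this choice $p=1$. So any constant that makes the theorem true is at least $(1-o(1))\,C_\alpha$.

**Best-Case Reading.** By Thm. 2, no finite $C$ satisfies Eq. 2 at $\alpha=1$, for any instance and any $m$. By Cor. 1 with $m$ fixed, for example $m=M=1$, every valid $C(\alpha)$ grows at least in proportion to $(1-\alpha)^{-1/2}$. This reading is thus false on every instance with a suboptimal arm.

**Series Reading.** As $\alpha\to1$, we have $q_1\to\infty$ and hence $C_{\rm ser}(\alpha)\to1$. So this reading also fails on each such instance once $\alpha$ is close enough to 1.

For a numerical example, take the arms $\mathcal N(1,10^2)$ and $\mathcal N(0,1)$, with $i=2$, $\alpha=1-10^{-6}$, $m=M=1$ and $T=100$.

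- Since $P(\chi^2_1>16)>10^{-6}$, we have $q_1>16$ and $C_{\rm ser}<\sum_t t^{-4}<1.09$. The right-hand side of Eq. 2 is below $0.01+1+2.18+0.68<4$.
- The event $G_1$ occurs if $r_{11}\le-2$ and $\hat\mu_{2,n}>-2$ for all $n$. By Lemma 1 (Sec. S2), $p_1\ge\Phi(-0.3)(1-e^{-2})>0.33$, where $\Phi$ is the standard normal distribution function. The left-hand side of Eq. 2 exceeds $0.33\cdot98>32$.

**A Valid Best Case.** The intuition in [7] is that accurate variance estimates give constant regret. This is correct under an extra condition on the instance. We prove the next two statements in Sec. S2.

**Theorem 3.** *Let $i$ be suboptimal and let $\delta>0$. Let $\rho$ be the probability that $\hat\sigma_{*,n}-\hat\sigma_{i,n'}\ge\delta$ for all $n,n'\ge m$. If $\kappa:=m\delta^2/(\sigma_*+\sigma_i)^2>1$, then*

$$\mathbb E[t_i(T)]\le m+2\sum_{t\ge1}t^{-\kappa}+(1-\rho)\,T .$$

*The same holds for the* exact-variance *policy, in which every $\hat\sigma_{j,n}$ is replaced by $\sigma_j$.*

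**Corollary 2.** *Suppose that the optimal arm is unique. If $\sigma_*>\sigma_j$ for all $j\ne*$, the exact-variance policy has bounded cumulative regret for every sufficiently large $m$. Otherwise it has linear cumulative regret for every $m$.*

## 6 Related Work

The policy and the form of Eq. 2 are due to Wissow and Asai [7], whose argument follows Auer et al. [2]. Later work states a bound for another bandit, UCB1-Uniform [1, Thm. 6]. That bound has the same last three terms as Eq. 2 and a nonnegative first term, so the proof of Thm. 1 also gives it for $\alpha<1$.

The idea of Thm. 2 is not new. It has long been known that unlucky initial samples can trap the greedy policy on a bad arm. Banihashem et al. [3] prove quantitative versions for Bernoulli rewards and a broad class of myopic indices. Slivkins et al. [5] intersect one event on the initial samples of the other arms with another on the whole reward sequence of the bad arm, as we do. Our addition is to compare standard deviations as well as means, which keeps the policy trapped although $\beta_t\to\infty$. Thm. 3 uses the standard comparison of indices from [2], together with Ville's inequality [6].

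When low cumulative regret is the goal, Cowan et al. [4] give an asymptotically optimal policy for Gaussian arms with unknown means and variances.

## 7 Conclusion

We proved the UCB1-Normal2 regret bound for all $\alpha\in(0,1)$ by counting pulls, and showed that the resulting constant is asymptotically optimal. The bound does not give constant regret as $\alpha\to1$. Even exact variances give constant regret only when the optimal arm has the largest variance.

These results concern the independent Gaussian model of the original theorem, and they do not dispute the planning experiments of [7]. Explaining those experiments, perhaps through an objective that rewards extreme values, is left to future work.

# Appendix

## S1 Other Conventions

The statement and the proof in [7] differ in several conventions. Thm. 1 depends on none of them. Here we check that they also leave intact the optimality of $C_\alpha$ and the failure of the two stronger readings.

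**Exploration Term.** The original proof uses $\sqrt{\log t}$ in place of $\sqrt{2\log t}$. This still exceeds 1 for $t\ge3$, and at $t=2$ all sample variances are zero. So Thm. 2 is unchanged.

**Degrees of Freedom.** The statistic $n\hat\sigma_{i,n}^2/\sigma_i^2$ has $n-1$ degrees of freedom, rather than $n$. Correcting this raises $M$ by one and leaves $q_M$ unchanged. Cor. 1 then applies with $m=2$ in place of $m=1$.

**Lower-Tail Critical Values.** Let $F_n$ be the distribution function of $\chi^2_n$, and suppose that $q_n$ is defined by $F_n(q_n)=\varepsilon$. Then $M=\min\{n\mid F_n(8)<\varepsilon\}$.

Put $\theta=F_1(8)<1$. A $\chi^2_{n+1}$ variable is a sum of independent nonnegative $\chi^2_n$ and $\chi^2_1$ variables, so

$$0<F_{n+1}(8)\le\theta F_n(8).$$

Hence $M\to\infty$ and $M=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. Apply Cor. 1 to the instance in Eq. 3 with $m=M$. Then $p=1$, so every valid constant is at least $(1-o(1))C_\alpha$. Thus $C_\alpha$ is again asymptotically optimal, and the best-case reading is again false.

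For the series reading, take $\varepsilon=F_{n-1}(8)$ with $n\to\infty$, so that $M=n$. The $\chi_n^2$ density is proportional to $u^{n/2-1}e^{-u/2}$. Substituting $u=\lambda v$ gives $F_n(8\lambda)\le\lambda^{n/2}F_n(8)$ for $\lambda\ge1$. With $\lambda=\theta^{-2/n}$,

$$F_n(8\lambda)\le\theta^{-1}F_n(8)\le\varepsilon ,$$

so $q_M\ge8\lambda$. Therefore

$$C_{\rm ser}\le\sum_{t\ge1}t^{2-3\lambda}\le1+\frac1{3(\lambda-1)}=O(n)=O(\log(1/\varepsilon)).$$

This is $o(C_\alpha)$, so the series reading is false under this convention too.

## S2 The Proof of the Valid Best Case

We use a standard maximal inequality.

**Lemma 1.** *For every arm $j$, every $x>0$ and either choice of sign,*

$$P\big(\exists n\ge m:\ \pm(\hat\mu_{j,n}-\mu_j)\ge x\sigma_j\big)\le e^{-mx^2/2}.$$

*Proof.* Let $S_n=\pm n(\hat\mu_{j,n}-\mu_j)/\sigma_j$, a sum of $n$ independent standard Gaussians. Then $W_n=\exp(xS_n-nx^2/2)$ is a nonnegative martingale with mean 1. For any such martingale, Ville's inequality [6] states that $P(\sup_nW_n\ge c)\le1/c$ for all $c>0$. If $S_n\ge nx$ for some $n\ge m$, then $W_n\ge e^{mx^2/2}$. ∎

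*Proof of Thm. 3.* Let $A$ be the event whose probability is $\rho$. Suppose that $A$ holds and that arm $i$ is chosen after $t\ge Km$ trials. Put $n=t_*(t)$ and $n'=t_i(t)$. Comparing the two indices gives

$$(\hat\mu_{i,n'}-\mu_i)+(\mu_*-\hat\mu_{*,n})\ge\Delta_i+\delta\beta_t\ge\delta\beta_t .$$

Let $x=\delta\beta_t/(\sigma_*+\sigma_i)$. Either the first bracket is at least $x\sigma_i$, or the second is at least $x\sigma_*$. By Lemma 1,

$$P(A\text{ holds and trial }t+1\text{ pulls }i)\le2e^{-mx^2/2}=2t^{-\kappa}.$$

Sum over $t$, add the $m$ initial pulls, and use $t_i(T)\le T$ outside $A$. The estimates $\hat\sigma$ entered only through $A$, so the argument also covers the exact-variance policy. ∎

*Proof of Cor. 2.* Suppose that $\sigma_*>\sigma_i$ for all $i\ne*$. Apply Thm. 3 to each such $i$ with $\delta=\sigma_*-\sigma_i$. Then $\rho=1$, and $\kappa>1$ for large $m$.

Otherwise, some suboptimal arm $i$ has $\sigma_i\ge\sigma_j$ for all $j$. The quantity $\inf_{n\ge m}\hat\mu_{i,n}$ is almost surely finite and is independent of the other arms. With positive probability it therefore exceeds $\hat\mu_{j,m}$ for all $j\ne i$. On that event, arm $i$ receives every trial after the first $Km$. ∎
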